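# Worst-Case Gaps of Principal Component and Optimized Subspace Approximations in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment-based distributionally robust optimization problem can be made smaller by confining its $m$-dimensional random vector to an $r$-dimensional subspace, chosen by principal component analysis (PCA) or by optimization. We study the largest error that this can cause. The cost is a maximum of $K$ affine functions with bounded slopes, the mean is known, the covariance is bounded above, and the convex support contains a ball of radius $\rho$ about the mean. We first bound the PCA gap by input data alone. The bound involves $\rho$, the $K-1$ largest eigenvalues, and the first $K-1$ discarded eigenvalues, and it equals the worst-case gap when the support is unrestricted. For spectra satisfying a doubling condition, which includes all power laws, and for $r\le m/4$, we determine the worst-case PCA gap up to constant factors for every $K$ and $\rho$. If also $r\le\min\{K/4,m/8\}$, we do the same for the subspace optimized for each instance. Its worst-case gap has the order of the smaller of two quantities: the worst-case PCA gap, and the worst-case gap of $\lfloor\log_2r\rfloor$ principal components without support constraints.

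**Key words.** distributionally robust optimization, principal component analysis, dimensionality reduction, moment problem, error bounds

**AMS subject classifications.** 90C15, 90C22, 90C59

## 1. Introduction

Distributionally robust optimization (DRO), which goes back to Scarf [11], evaluates a decision by its largest expected cost over a family of distributions. When the family is described by a polyhedral support, a mean, and a covariance bound, and the cost is convex and piecewise linear, the problem is a semidefinite program (SDP) [5]; see [8] for a survey. The matrix inequalities in this SDP grow with the number of random parameters, which makes dimensionality reduction attractive.

Cheng, Chen, Najm, Pinar, Safta, and Watson [3] proposed keeping only the $r$ leading principal components. They proved that the resulting value $Z(V_r)$ is a lower bound on the true value $Z^*$, is nondecreasing in $r$, and is exact for $r=m$ [3, Theorem 2.4]. For a support $\{\xi:A\xi\le b\}$ and a cost with slopes $y_1(x),\dots,y_K(x)$, they also obtained [3, Proposition 2.6]

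$$Z^*-Z(V_r)\le\sum_{k=1}^K\Big(\sum_{i>r}\lambda_i\big[(A^T\pi_k^*-y_k(x^*))^TU_i\big]^2\Big)^{1/2}.\tag{1.1}$$

Here $(\lambda_i,U_i)$ are the eigenpairs of the covariance bound, while the decision $x^*$ and the multipliers $\pi_k^*$ solve the reduced SDP. Thus (1.1) can be evaluated only after $r$ has been chosen and the SDP has been solved. The effect of the support is hidden in the multipliers.

Cheramin, Cheng, Jiang, and Pan [4] developed inner and outer approximations, with gap estimates, for more general ambiguity sets. Jiang, Cheng, Pan, and Shen [7] showed that the SDP has a solution of rank at most $K$. They made the subspace a decision variable and obtained low-dimensional nonconvex approximations that can attain $Z^*$. He and Mak [6] adapted PCA to a downstream two-stage problem. Zhu, Wu, and Xie [15] gave two-sided bounds on the risk lost by restricting perturbations to a prescribed subspace, for a fixed loss and without a convex support constraint. To our knowledge, these works do not determine the worst-case gap at a given dimension, either for PCA or for the optimized subspace.

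We address this question. The main difficulty is that the reduced problem uses a *section* of the support, which can be much smaller than its projection. Directions of small variance may therefore matter even when the cost does not depend on them. Let $L$ bound the slopes, let the support contain a ball of radius $\rho$ about the mean, and write $\tau_a=\lambda_{a+1}+\dots+\lambda_{a+K-1}$. Our contributions are the following.

1. For every spectrum and every closed convex support, we prove the a priori bound
$$Z^*-Z(V_r)\le L\sqrt{\tau_r}\,\big(1+2\sqrt{\tau_0}/\rho\big).$$
For unrestricted support the worst-case gap is exactly $L\sqrt{\tau_r}$, and no subspace of dimension $r$ fixed in advance has a smaller one (Theorems 2.4 and 2.7).
2. For doubling spectra and $r\le m/4$, we determine the worst-case PCA gap for all $K$ and $\rho$, up to factors depending only on the doubling constant. Up to such factors, PCA remains optimal among subspaces fixed in advance (Theorem 3.1, part 1).
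3. For doubling spectra and $r\le\min\{K/4,m/8\}$, we determine in the same sense the worst-case gap of the optimized subspace relaxation of [7], with the mean known. Optimizing the subspace improves the order of the worst-case gap only when that of PCA is of larger order than $L\sqrt{\tau_{\lfloor\log_2r\rfloor}}$ (Theorem 3.1, part 2).

Section 2 sets up the problem and proves the a priori bound. Section 3 establishes the matching bounds under support constraints. Section 4 works out two examples, and section 5 lists the questions that remain.

## 2. A priori bounds for the PCA approximation

We first define the worst-case gaps and express them as approximation errors of random vectors with $K$ values. We then estimate these errors for the principal subspace. All vector norms are Euclidean.

### 2.1. Subspace approximations of DRO problems

Consider the ambiguity set

$$\mathcal D=\big\{F:\ \mathbf P_F(\xi\in\mathcal S)=1,\ \ \mathbf E_F\xi=\mu,\ \ \mathbf E_F(\xi-\mu)(\xi-\mu)^T\preceq\Sigma\big\}$$

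and the value $Z^*=\inf_{x\in X}\sup_{F\in\mathcal D}\mathbf E_Ff(x,\xi)$.

**Assumption 1.** The matrix $\Sigma$ is positive definite. The set $\mathcal S\subset\mathbb R^m$ is closed and convex and contains the ball of radius $\rho\in(0,\infty]$ about $\mu$. The set $X$ is nonempty and convex, $Z^*$ is finite, and

$$f(x,\xi)=\max_{1\le k\le K}\big\{y_k^0(x)+y_k(x)^T\xi\big\},\qquad K\ge2,$$

with $y_k^0,y_k$ affine. For each $x\in X$, the slopes $y_k(x)$ lie in a ball of radius $L>0$, whose center may depend on $x$.

The case $\rho=\infty$ means $\mathcal S=\mathbb R^m$, and then $1/\rho=0$. We translate so that $\mu=0$.

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $U_i$, and put $\lambda_i=0$ for $i>m$. Let $V_a=\operatorname{span}(U_1,\dots,U_a)$, and let $P_a$ be the orthogonal projector onto $V_a$. Define

$$T(a,N)=\sum_{i=1}^{N-1}\lambda_{a+i},\qquad \tau_a=T(a,K).$$

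We often use a simple fact about sums of nonincreasing nonnegative terms: if at most $cj$ terms are nonzero, where $c\ge1$, then the first $j$ terms carry at least a fraction $1/c$ of the sum.

For a subspace $V$, set

$$\mathcal D_V=\{F\in\mathcal D:F(V)=1\},\qquad Z(V)=\inf_{x\in X}\sup_{F\in\mathcal D_V}\mathbf E_Ff(x,\xi)\le Z^*.$$

Write $V=\operatorname{range}(\Sigma^{1/2}B)$ with $B^TB=I$, and substitute $\xi=\Sigma^{1/2}B\xi_r$. The covariance constraint becomes $\mathbf E\xi_r\xi_r^T\preceq I$. Hence $Z(V_r)$ is the PCA approximation of [3], and $\sup_{\dim V\le r}Z(V)$ is the optimized lower bound of [7, section 4] for a known mean.

Fix $\Sigma$, $K$, and $\rho$. The *worst-case gaps* are

$$\Gamma(V)=\sup\frac{Z^*-Z(V)}L,\qquad \Gamma^{\rm opt}(r)=\sup\ \inf_{\dim V\le r}\frac{Z^*-Z(V)}L,$$

where the suprema run over all $(\mathcal S,X,f,L)$ satisfying Assumption 1. In $\Gamma(V)$ the subspace is fixed in advance. In $\Gamma^{\rm opt}(r)$ it may depend on the whole instance.

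### 2.2. Reduction to distributions with K atoms

Call $(\mathcal S,\xi)$ an *admissible pair* if $\mathcal S$ is as in Assumption 1 and $\xi$ is a random vector with law in $\mathcal D$, defined on a probability space with at most $K$ points. Put

$$d_{\mathcal S}(\xi,V)=\inf\mathbf E\|\xi-\xi'\|,$$

where $\xi'$ ranges over the random vectors on the same space with law in $\mathcal D_V$.

It is well known that one atom per affine piece suffices in moment problems of this kind [1, 8]. Bounding changes in value by distances between ambiguity sets is also standard [14]. We need the following exact form of these ideas.

**Proposition 2.1.** *With suprema over admissible pairs,*

$$\Gamma(V)=\sup d_{\mathcal S}(\xi,V),\qquad \Gamma^{\rm opt}(r)=\sup\ \inf_{\dim V\le r}d_{\mathcal S}(\xi,V).$$

*Proof.* Consider all joint laws of an index $J\in\{1,\dots,K\}$ and a vector $\xi$ with law in $\mathcal D_V$. Let $\mathcal W_V$ be the set of the resulting arrays

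$$p_k=\mathbf P(J=k),\qquad w_k=\mathbf E[\xi\mathbf 1_{J=k}].$$

This set is nonempty and convex. Conditional expectation preserves the mean, does not increase the covariance, and keeps values in $\mathcal S\cap V$. So each array is realized by a vector that is a function of $J$, with values $z_k=w_k/p_k$ when $p_k>0$.

The set $\mathcal W_V$ is also compact. Indeed, $\|w_k\|^2\le p_k\operatorname{tr}\Sigma$. Along a convergent sequence, atoms whose probabilities tend to zero can therefore be dropped, and the other atoms converge in $\mathcal S\cap V$.

Let $\mathcal L(x;p,w)=\sum_k\big(p_ky_k^0(x)+y_k(x)^Tw_k\big)$. Any choice of $J$ gives $\mathcal L\le\mathbf Ef(x,\xi)$, with equality when $J$ indexes a maximal piece. The function $\mathcal L$ is continuous and affine in each argument, both domains are convex, and $\mathcal W_V$ is compact. The minimax theorem [12] gives

$$Z(V)=\inf_{x\in X}\max_{\mathcal W_V}\mathcal L=\max_{\mathcal W_V}\inf_{x\in X}\mathcal L.\tag{2.1}$$

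Given an instance, let $\xi$ be the vector on $\{1,\dots,K\}$ that realizes the last maximum for $V=\mathbb R^m$. Replacing $\xi$ by another centered vector $\xi'$ on this space changes $\mathcal L$ by at most $L\mathbf E\|\xi-\xi'\|$, because a common vector may be subtracted from all slopes. Thus $Z^*-Z(V)\le L\,d_{\mathcal S}(\xi,V)$ for all $V$ simultaneously.

Conversely, let an admissible pair have values $z_k$ and probabilities $p_k$, padded with zero probabilities if necessary. Take decisions $x=(a_k,b_k)_{k\le K}$ with $a_k\in\mathbb R$ and $\|b_k\|\le L$, and the cost

$$f(x,z)=\max_k\,(a_k+b_k^Tz)-\sum_jp_j(a_j+b_j^Tz_j).$$

Then $\inf_x\mathcal L(x;p',w')=-\infty$ unless $p'=p$, in which case it equals $-L\sum_k\|w_k'-p_kz_k\|$. By (2.1), $Z^*=0$ and $Z(V)=-L\,d_{\mathcal S}(\xi,V)$ for all $V$. ∎

### 2.3. Accuracy of the PCA approximation

In the next two lemmas, $N=\infty$ is allowed and means that the number of values is unrestricted.

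**Lemma 2.2.** *If $\zeta$ has law in $\mathcal D$ and takes at most $N$ values, then $\mathbf E\|(I-P_a)\zeta\|^2\le T(a,N)$ for $0\le a\le m$.*

*Proof.* The covariance of $(I-P_a)\zeta$ has rank at most $N-1$ and is dominated by $(I-P_a)\Sigma$. Its $i$th eigenvalue is thus at most $\lambda_{a+i}$. ∎

The projection $P_r\zeta$ satisfies the moment constraints but may leave $\mathcal S$. We repair it by a random contraction followed by recentering.

**Lemma 2.3.** *If $\zeta$ has law in $\mathcal D$ and takes at most $N$ values, then some function $\zeta'$ of $\zeta$ has law in $\mathcal D_{V_r}$ and satisfies*

$$\mathbf E\|\zeta-\zeta'\|\le\sqrt{T(r,N)}\,\Big(1+\frac{2\sqrt{T(0,N)}}\rho\Big).$$

*Proof.* Put $u=P_r\zeta$, $v=\zeta-u$, $t=\|v\|/\rho$, and $\delta=\mathbf Et$. If $\delta=0$, take $\zeta'=u$. Otherwise define

$$g=\frac u{1+t},\qquad \zeta'=\frac{g-\mathbf Eg}{1+\delta}.$$

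When $t>0$, the point $g$ is a convex combination of $\zeta$ and $-v/t$, and the latter has norm $\rho$. When $t=0$, we have $g=\zeta$. Hence $g\in\mathcal S\cap V_r$. Since $\mathbf Eu=0$, we have $\mathbf E[tg]=-\mathbf Eg$, so

$$\zeta'=\frac1{1+\delta}\,g+\frac\delta{1+\delta}\,\frac{\mathbf E[tg]}\delta\in\mathcal S\cap V_r.$$

Moreover, $\mathbf E\zeta'=0$ and $\mathbf E\zeta'\zeta'^T\preceq\mathbf Egg^T\preceq\mathbf Euu^T\preceq P_r\Sigma\preceq\Sigma$.

To estimate the distance, note that $\|\zeta-g\|\le\|v\|+t\|u\|$ and $(1+\delta)(g-\zeta')=\delta g+\mathbf Eg$. The identity $(1+\delta)\mathbf Eg=-\mathbf E[(t-\delta)g]$ gives

$$(1+\delta)^2\|\mathbf Eg\|^2\le\operatorname{Var}(t)\,\mathbf E\|g\|^2.$$

Consequently,

$$\mathbf E\|g-\zeta'\|^2\le\delta^2\,\mathbf E\|g\|^2+(1+2\delta)\|\mathbf Eg\|^2\le\mathbf Et^2\;\mathbf E\|u\|^2.$$

By Cauchy–Schwarz, $\mathbf E\|\zeta-\zeta'\|\le(\mathbf E\|v\|^2)^{1/2}+2(\mathbf Et^2\,\mathbf E\|u\|^2)^{1/2}$. Now apply Lemma 2.2. ∎

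**Theorem 2.4.** *Under Assumption 1, for $0\le r\le m$,*

$$0\le Z^*-Z(V_r)\le L\min\Big\{\sqrt{\tau_0},\ \sqrt{\tau_r}\Big(1+\frac{2\sqrt{\tau_0}}\rho\Big)\Big\}.\tag{2.2}$$

*Every optimal decision of the PCA approximation is optimal for the original problem to within the same amount.*

*Proof.* In Proposition 2.1, the choice $\xi'=0$ and Lemma 2.2 give the first term. Lemma 2.3 with $N=K$ gives the second. If $x_r$ is optimal for the approximation, apply (2.2) with $X=\{x_r\}$ and use $Z(V_r)\le Z^*$. ∎

*Remark 1.* For $\mathcal S=\mathbb R^m$, the bound (2.2) is at most $L\sqrt{(K-1)\lambda_{r+1}}$, whereas the right side of (1.1) equals $KL\sqrt{\lambda_{r+1}}$ for slopes $\pm LU_{r+1}$. On a particular instance, (1.1) can still be the smaller of the two.

*Remark 2.* Taking $N=\infty$ in the two lemmas shows that (2.2) holds for any cost that is $L$-Lipschitz in $\xi$, with $\tau_a$ replaced by $\sum_{i>a}\lambda_i$, provided $Z^*$ is finite.

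### 2.4. Exact worst case for unrestricted support

The lower bound uses a distribution that is orthogonal to a given subspace and has constant norm.

**Lemma 2.5.** *Let $\dim V\le r$, $a\ge0$, $a+r<m$, and $N\ge2$. There is a matrix $W$ with*

$$0\preceq W\preceq(I-P_a)\Sigma,\qquad \operatorname{rank}W\le N-1,\qquad WV=\{0\},\qquad \operatorname{tr}W=T(a+r,N).$$

*Proof.* For $i=1,\dots,\min\{N-1,m-a-r\}$, choose a unit vector $o_i\in\operatorname{span}(U_{a+1},\dots,U_{a+r+i})$ orthogonal to $V$ and to $o_1,\dots,o_{i-1}$. This is possible by counting dimensions. Put

$$W=\sum_i\lambda_{a+r+i}\,o_io_i^T=\int_0^\infty\sum_{i:\,\lambda_{a+r+i}>\theta}o_io_i^T\,d\theta.$$

The integrand projects onto a subspace of $\operatorname{span}\{U_j:j>a,\ \lambda_j>\theta\}$, so it is dominated by the projector onto that span. Integration gives $W\preceq(I-P_a)\Sigma$. The other properties are immediate. ∎

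The next lemma is an instance of the rank-one decomposition of Sturm and Zhang [13].

**Lemma 2.6.** *If $W\succeq0$ has rank $d\ge1$, then some centered random vector $\xi$ with at most $d+1$ values has covariance $W$ and satisfies $\|\xi\|^2=\operatorname{tr}W$ everywhere.*

*Proof.* Take a spectral decomposition $W=\sum_{i=1}^d\omega_io_io_i^T$, and let $D=\operatorname{diag}(-\operatorname{tr}W,\omega_1,\dots,\omega_d)$. A traceless quadratic form vanishes at some unit vector, and its restriction to the orthogonal complement of that vector is again traceless. Hence $\mathbb R^{d+1}$ has an orthonormal basis $c_k=(c_{k0},\dots,c_{kd})$, $0\le k\le d$, with $c_k^TDc_k=0$. This equation forces $c_{k0}\ne0$.

Give probability $c_{k0}^2$ to the point $\sum_{i=1}^d\sqrt{\omega_i}\,c_{ki}o_i/c_{k0}$. Orthogonality of the matrix $(c_{ki})$ yields the total mass, the mean, and the covariance. The equation $c_k^TDc_k=0$ yields the norm. ∎

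**Theorem 2.7.** *Let $0\le r<m$. For every $\Sigma\succ0$, $K\ge2$, and $\rho\in(0,\infty]$, the following hold.*

1. *$\Gamma(V)\ge\sqrt{\tau_r}$ whenever $\dim V\le r$. If $\rho=\infty$, then $\Gamma(V_r)=\sqrt{\tau_r}$.*
2. *$\Gamma^{\rm opt}(r)=0$ if and only if $r\ge K-1$.*

*Proof.* For part 1, take $\mathcal S=\mathbb R^m$ and apply Lemma 2.5 with $a=0$ and $N=K$, followed by Lemma 2.6. The resulting vector is everywhere at distance $\sqrt{\tau_r}$ from $V$. Proposition 2.1 gives the lower bound, and Theorem 2.4 gives equality for $V=V_r$ and $\rho=\infty$.

For part 2, the values of a centered vector with $K$ atoms span at most $K-1$ dimensions, which proves sufficiency. If $r<K-1$, let $d=\min\{K-1,m\}>r$ and apply Lemma 2.6 to $P_d\Sigma$. For every $V$ of dimension at most $r$, we have $\operatorname{dist}(\xi,V)\le\sqrt{\tau_0}$ and $\mathbf E\operatorname{dist}(\xi,V)^2\ge\lambda_d$. Thus $\Gamma^{\rm opt}(r)\ge\lambda_d/\sqrt{\tau_0}>0$. ∎

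Part 2 is the fixed-mean counterpart of the rank-$K$ property in [7]. The next section describes what happens below this threshold.

## 3. Matching bounds under support constraints

For finite $\rho$, a second repair competes with Lemma 2.3. One can first merge nearby atoms, which reduces the variance in the discarded directions, and then contract. We show that the best combination of the two operations is optimal up to constants under the following condition.

**Assumption 2.** For some $\kappa\ge1$, we have $\lambda_i\le\kappa\lambda_j$ whenever $1\le i\le j\le\min\{2i,m\}$.

In this section, $\lesssim$ and $\asymp$ hide positive factors that depend only on $\kappa$.

**Theorem 3.1.** *Suppose that Assumption 2 holds, $K\ge2$, $\rho\in(0,\infty]$, and $1\le r\le m/4$. Let $Q=\lfloor\log_2\min\{K,m/2\}\rfloor$ and*

$$H(r)=\sqrt{\tau_r}+\max_{1\le q\le Q}\ \min\Big\{\sqrt{\tau_{q-1}},\ \frac{\sqrt{\tau_0\,T(r,2^q)}}\rho\Big\}.\tag{3.1}$$

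1. *The principal subspace satisfies*
$$\Gamma(V_r)\asymp\inf_{\dim V\le r}\Gamma(V)\asymp H(r).$$
2. *If also $r\le\min\{K/4,m/8\}$, then*
$$\Gamma^{\rm opt}(r)\asymp\min\Big\{H(r),\ \sqrt{\tau_{\lfloor\log_2r\rfloor}}\Big\}.$$

*The lower bounds remain valid when only polyhedral supports are allowed.*

We construct the hard instances in section 3.1, analyze merging in section 3.2, and prove the theorem in section 3.3.

### 3.1. Hard instances

This subsection does not use Assumption 2. The atoms of a hard instance are divided into $N=2^q$ classes. Their discarded components depend only on the class, and their leading components keep the classes apart. A discarded component can then be canceled only by averaging across classes or by moving toward the ball about the mean, and both operations are expensive.

We use the characters of the groups $\mathbb Z_2^q$, that is, the Walsh functions. They take values $\pm1$, satisfy $\chi(g)\chi(h)=\chi(g+h)$, and are orthonormal under the uniform distribution. The tail estimate below follows the argument of Panconesi and Srinivasan [10].

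**Lemma 3.2.** *Let $N=2^q\ge2$, $n=\min\{N-1,6q\}$, and $\nu_1=\dots=\nu_n\ge\dots\ge\nu_{N-1}\ge0$. The nontrivial characters of $\mathbb Z_2^q$ can be numbered so that*

$$\sum_{i=1}^{N-1}\nu_i\chi_i(g)\le\frac12\sum_{i=1}^{N-1}\nu_i\qquad\text{for all }g\ne0.$$

*Proof.* If $\nu_1=0$ or $n=N-1$, the left side is $-\nu_1$ for any numbering. Otherwise scale so that $\nu_1=1$, and put $\sigma=\sum_i\nu_i\ge6q$.

Number the characters uniformly at random and fix $g\ne0$. Fewer than half of them equal $1$ at $g$. So, for every index set $I$, the probability that $\chi_i(g)=1$ for all $i\in I$ is at most $2^{-|I|}$. Write

$$e^{\nu_i\chi_i(g)/2}=e^{-\nu_i/2}+(e^{\nu_i/2}-e^{-\nu_i/2})\mathbf 1_{\chi_i(g)=1}$$

and expand the product over $i$. All coefficients are nonnegative, so

$$\mathbf E\exp\Big(\tfrac12\sum_i\nu_i\chi_i(g)\Big)\le\prod_i\cosh(\nu_i/2)\le e^{\sigma/8}.$$

By Markov's inequality, the claim fails at $g$ with probability at most $e^{-\sigma/8}\le e^{-3q/4}<2^{-q}$. A union bound completes the proof. ∎

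**Proposition 3.3.** *Let $1\le r<m$, $2\le N=2^q\le K$, and $n=\min\{N-1,6q\}$. Let $W\ne0$ have rank at most $N-1$ and satisfy $0\preceq W\preceq(I-P_r)\Sigma$. Let $M$ and $\Pi_V$ be the orthogonal projectors onto $\operatorname{range}W$ and $MV$, and put*

$$\gamma(V)=1-\operatorname{tr}(\Pi_VW)/\operatorname{tr}W.$$

*There is an admissible pair with polyhedral support such that, for every subspace $V$,*

$$d_{\mathcal S}(\xi,V)\ge\gamma(V)\sqrt{\operatorname{tr}W/2}.\tag{3.2}$$

*If $\tau_{n-1}\ge2\tau_r$, the same pair also satisfies*

$$d_{\mathcal S}(\xi,V)\ge\frac{\gamma(V)}{70}\min\Big\{\sqrt{\tau_{n-1}},\ \frac{\sqrt{\tau_0\operatorname{tr}W}}\rho\Big\}.\tag{3.3}$$

*Proof. Step 1: the pair.* Let $\bar K$ be the largest power of two not exceeding $K$. Let $G=\mathbb Z_2^q\times G'$ have order $\bar K$, where $G'$ is a power of $\mathbb Z_2$. Two elements of $G$ are in the same *class* if their first components agree. Put $\ell_i=\lambda_i/2$ for $i\le r$ and $\ell_i=0$ for $i>r$.

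We number the nontrivial characters of $G$ and assign weights $\nu_i\le\ell_i$ to them, as follows.

- For $i<N$, set $\nu_i=\min\{\ell_i,\ell_n\}$. Let $\chi_1,\dots,\chi_{N-1}$ be the nontrivial characters of the first factor, numbered as in Lemma 3.2.
- For $1\le j<\bar K/N$, multiply the $j$th nontrivial character of $G'$ by each of the $N$ characters of the first factor. Give these products the indices $jN,\dots,(j+1)N-1$ and the common weight $\ell_{(j+1)N-1}$. We call them block $j$.

Take a spectral decomposition $W=\sum_{i<N}\omega_io_io_i^T$. Omitting terms with zero coefficient, define

$$u_g=\sum_{i<\bar K}\sqrt{\ell_i}\,\chi_i(g)U_i,\qquad v_g=\sum_{i<N}\sqrt{\omega_i/2}\,\chi_i(g)o_i,\qquad z_g=u_g+v_g.$$

Then $u_g\in V_r$, $v_g\perp V_r$, and $Mz_g=v_g$. The vector $v_g$ depends only on the class of $g$. The norms $R=\|u_g\|$ and $t=\|v_g\|=\sqrt{\operatorname{tr}W/2}$ do not depend on $g$.

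Let $\xi=z_g$, with $g$ uniform on $G$. This vector is centered, and its covariance is at most

$$2\mathbf Eu_gu_g^T+2\mathbf Ev_gv_g^T\preceq P_r\Sigma+W\preceq\Sigma.$$

If $\rho=\infty$, take $\mathcal S=\mathbb R^m$. Otherwise choose a polytope $\Omega$ between the centered balls of radii $\rho$ and $2\rho$, and take $\mathcal S=\operatorname{conv}(\Omega\cup\{z_g:g\in G\})$.

We have $\operatorname{dist}(v_g,MV)\le t$ and $\mathbf E\operatorname{dist}(v_g,MV)^2=\gamma(V)t^2$. Hence

$$\mathbf E\operatorname{dist}(v_g,MV)\ge\gamma(V)\,t.\tag{3.4}$$

Since $\|z_g-z\|\ge\|v_g-Mz\|$ for all $z$, this proves (3.2). From now on assume $\tau_{n-1}\ge2\tau_r$. We may also assume $\rho<\infty$, since otherwise (3.3) is trivial.

*Step 2: the size of the weights.* Put $s^2=\sum_{i<\bar K}\nu_i\le R^2$ and $s_0^2=\sum_{i<N}\nu_i$. In block 1, each $\ell_i$ is at most $\ell_{N-1}$. In each later block, it is at most the weight of the preceding block. Since $N\ell_{N-1}\le2s_0^2$,

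$$\sum_{i<\bar K}\ell_{n-1+i}\le\sum_{i<\bar K}\min\{\ell_i,\ell_n\}\le s_0^2+N\ell_{N-1}+(s^2-s_0^2)\le3s^2.$$

Also $K-1\le2(\bar K-1)$, and the terms of $\tau_a$ with index above $r$ sum to at most $\tau_r$. Thus, for every $a\ge0$,

$$\sum_{i<\bar K}\ell_{a+i}\ge\frac12\sum_{i<K}\ell_{a+i}\ge\frac{\tau_a-\tau_r}4.$$

Taking $a=n-1$ and $a=0$ gives

$$s^2\ge\tau_{n-1}/24>0,\qquad R^2\ge\tau_0/8.\tag{3.5}$$

*Step 3: separation of the classes.* Define $w_g=\sum_{\nu_i>0}\nu_i\ell_i^{-1/2}\chi_i(g)U_i$. Then $\|w_g\|\le s$ and

$$w_g^Tz_h=\sum_i\nu_i\chi_i(g+h)\le s^2,$$

with equality for $h=g$. If $g$ and $h$ are in different classes, every block sums to zero, and Lemma 3.2 gives $w_g^Tz_h\le s^2/2$.

*Step 4: the cost of changing $v_g$.* Fix $g\in G$ and $z\in\mathcal S$, and put $e=\|z_g-z\|$. We claim that

$$\|v_g-Mz\|\le e\Big(\frac{10t}s+\frac{4\rho}R\Big).\tag{3.6}$$

If $R<4\rho$, this follows from $\|v_g-Mz\|\le e$. Otherwise write $z=\sum_h\alpha_hz_h+\eta b$ as a convex combination with $b\in\Omega$. Let $\theta$ be the total of the $\alpha_h$ outside the class of $g$.

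All $u_h$ have norm $R$, so

$$e\ge u_g^T(z_g-z)/R\ge\eta(R-2\rho)\ge\eta R/2.$$

By Step 3,

$$se\ge w_g^T(z_g-z)\ge\theta s^2/2-2\rho s\eta.$$

These inequalities give $\eta\le2e/R$ and then $\theta\le4e/s$. Since $v_h=v_g$ within the class of $g$,

$$\|v_g-Mz\|\le2t\theta+(t+2\rho)\eta.$$

Together with $s\le R$, this proves (3.6).

For $z\in\mathcal S\cap V$, it follows that

$$\|z_g-z\|\ge\frac{\operatorname{dist}(v_g,MV)}{14t}\,\min\{s,\ Rt/\rho\}.$$

By (3.5), the last minimum is at least one fifth of the minimum in (3.3). Averaging over $g$ and using (3.4) proves (3.3). ∎

**Corollary 3.4.** *For every spectrum, with $r,N,n$ as in Proposition 3.3,*

$$\Gamma(V_r)\ge\frac1{70}\min\Big\{\sqrt{\tau_{n-1}},\ \frac{\sqrt{\tau_0\,T(r,N)}}\rho\Big\}.$$

*Proof.* If $\tau_{n-1}<2\tau_r$, use Theorem 2.7. Otherwise apply Propositions 2.1 and 3.3 with $W=\sum_{i<N}\lambda_{r+i}U_{r+i}U_{r+i}^T$, omitting zero terms. Here $\gamma(V_r)=1$. ∎

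For $N=\bar K$ we have $T(r,N)\ge\tau_r/2$. Hence, for an arbitrary spectrum, (2.2) is sharp up to an absolute constant whenever $\tau_0\tau_r/\rho^2\le\tau_{\lfloor6\log_2K\rfloor}$.

### 3.2. Merging atoms

Assumption 2 allows us to compare sums of eigenvalues that start at comparable indices.

**Lemma 3.5.** *Under Assumption 2, if $0\le a\le b\le m/2$ and $b+1\le2^l(a+1)$ for an integer $l\ge0$, then $T(a,N)\le2\kappa^lT(b,N)$.*

*Proof.* The first $j=\min\{N-1,\lceil m/2\rceil\}$ terms carry at least half of $T(a,N)$. For $i\le j$ we have $b+i\le\min\{m,2^l(a+i)\}$. Applying Assumption 2 at most $l$ times gives $\lambda_{a+i}\le\kappa^l\lambda_{b+i}$. ∎

The next lemma quantizes logarithmically many principal coordinates and takes conditional means. This device is familiar from functional quantization [9] and microaggregation [2]. We use nets at several scales because only second moments are available.

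**Lemma 3.6.** *Under Assumption 2, let $(\mathcal S,\xi)$ be admissible and let $q\ge0$ be an integer with $2^q\le\min\{K,m/2\}$. Some function $\zeta$ of $\xi$ takes at most $2^q$ values, has law in $\mathcal D$, and satisfies $\mathbf E\|\xi-\zeta\|\lesssim\sqrt{\tau_q}$.*

*Proof.* It suffices to find a function $c$ of $\xi$ with at most $2^q$ values and $\mathbf E\|\xi-c\|\lesssim\sqrt{\tau_q}$. Indeed, $\zeta=\mathbf E[\xi\mid c]$ then has law in $\mathcal D$, and Jensen's inequality gives $\mathbf E\|\xi-\zeta\|\le2\mathbf E\|\xi-c\|$.

Let $B=\lceil\log_2(12\kappa^2)\rceil$ and $d=\lfloor q/B\rfloor$. Since $q+1\le B(d+1)$, Lemma 3.5 gives $\tau_d\lesssim\tau_q$. If $d=0$, take $c=0$ and use Lemma 2.2.

Suppose $d\ge1$, and write $\sigma_i=\sqrt{\lambda_i}$. Let $\mathcal N$ be a maximal $\sigma_d$-separated subset of the ellipsoid $\mathcal E=\{z\in V_d:z^T\Sigma^{-1}z\le1\}$. It is a $\sigma_d$-net of $\mathcal E$. The open balls in $V_d$ of radius $\sigma_d/2$ about its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes gives

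$$|\mathcal N|\le\prod_{i\le d}\frac{3\sigma_i}{\sigma_d}\le3^d\kappa^{3d/2},$$

where we used Assumption 2 and $\sum_{i\le d}\lceil\log_2(d/i)\rceil\le d+\log_2(d^d/d!)\le3d$.

Put $u=P_d\xi$, $Y=(u^T\Sigma^{-1}u)^{1/2}$, and $J=\lceil\log_2(\sigma_1/\sigma_d)\rceil$. Then $\mathbf EY^2\le d$. Define $c$ in two cases.

- If $Y\le2^J\sqrt d$, take the least integer $j\ge0$ with $Y\le2^j\sqrt d$, and let $c$ be a point of $2^j\sqrt d\,\mathcal N$ nearest to $u$. Then $\|u-c\|\le\sigma_d(\sqrt d+2Y)$.
- Otherwise let $c=0$. Then $\|u-c\|\le\sigma_1Y\le\sigma_dY^2/\sqrt d$.

Since $J+2\le2^{J+1}\le4\sigma_1/\sigma_d\le4\kappa^{d/2}$, the number of values of $c$ is at most

$$(J+2)|\mathcal N|\le(12\kappa^2)^d\le2^q.$$

By the two estimates above and Lemma 2.2, $\mathbf E\|\xi-c\|\le4\sqrt{d\lambda_d}+\sqrt{\tau_d}$. Finally, $d\le K-1$ and $2d\le m$, so

$$d\lambda_d\le\kappa(\lambda_{d+1}+\dots+\lambda_{2d})\le\kappa\tau_d.\qquad∎$$

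### 3.3. Proof of Theorem 3.1

We use Proposition 2.1 throughout. For $1\le q\le Q$, write

$$a_q=\sqrt{\tau_{q-1}},\qquad b_q=\sqrt{\tau_0\,T(r,2^q)}/\rho,\qquad n_q=\min\{2^q-1,6q\}.$$

The sequence $a_q$ is nonincreasing and $b_q$ is nondecreasing. Let $h=\max_q\min\{a_q,b_q\}$, so that $H(r)=\sqrt{\tau_r}+h$. We need two comparisons:

$$\tau_r\le6\,T(r,2^Q),\qquad \tau_{q-1}\le2\kappa^3\tau_{n_q-1}.\tag{3.7}$$

The first holds because $\tau_r$ has at most $\min\{K,m\}-1\le2^{Q+2}-2\le6(2^Q-1)$ nonzero terms. The second follows from Lemma 3.5, since $q\le n_q\le\min\{8q,m/2\}$.

*Upper bound in part 1.* If $b_1>h$, then $a_1\le h$, and Theorem 2.4 gives $\Gamma(V_r)\le h$. Otherwise let $q$ be the largest index with $b_q\le h$. If $q=Q$, then Theorem 2.4 and (3.7) give $\Gamma(V_r)\le\sqrt{\tau_r}+2\sqrt6\,h$.

If $q<Q$, then $b_{q+1}>h$, and therefore $\sqrt{\tau_q}=a_{q+1}\le h$. Apply Lemma 3.6 to an admissible pair, and then apply Lemma 2.3 with $N=2^q$ to the resulting vector. This gives

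$$d_{\mathcal S}(\xi,V_r)\lesssim\sqrt{\tau_q}+\sqrt{\tau_r}+2b_q\lesssim H(r).$$

*Lower bound in part 1.* Let $\dim V\le r$. Theorem 2.7 gives $\Gamma(V)\ge\sqrt{\tau_r}$. Fix $q\le Q$. If $\tau_{n_q-1}<2\tau_r$, then (3.7) gives $a_q\lesssim\sqrt{\tau_r}\le\Gamma(V)$.

Otherwise take $W$ from Lemma 2.5 with $a=r$ and $N=2^q$. Then $\gamma(V)=1$, and Lemma 3.5 gives

$$\operatorname{tr}W=T(2r,N)\ge T(r,N)/(2\kappa).$$

By (3.3) and (3.7), $\Gamma(V)\gtrsim\min\{a_q,b_q\}$. Hence $\Gamma(V)\gtrsim H(r)$.

*Upper bound in part 2.* We have $\Gamma^{\rm opt}(r)\le\Gamma(V_r)\lesssim H(r)$. Next, apply Lemma 3.6 with $q=\lfloor\log_2r\rfloor$, and let $V$ be the span of the at most $r$ values of $\zeta$. This gives $\Gamma^{\rm opt}(r)\lesssim\sqrt{\tau_{\lfloor\log_2r\rfloor}}$.

*Lower bound in part 2.* Let $q_0=\lfloor\log_2r\rfloor+2$. Then $2r<2^{q_0}\le4r$, so $q_0\le Q$. For $q_0\le q\le Q$ and $N=2^q$, take

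$$W=\sum_{i<N}\lambda_{r+i}U_{r+i}U_{r+i}^T.$$

If $\dim V\le r$, then $\Pi_V$ has rank at most $r$, so $\operatorname{tr}(\Pi_VW)\le\lambda_{r+1}+\dots+\lambda_{2r}$. Since $N-r-1\ge(N-1)/2$, Lemma 3.5 gives

$$\gamma(V)\ge\frac{T(2r,N-r)}{T(r,N)}\ge\frac{T(2r,N)}{2T(r,N)}\ge\frac1{4\kappa}.$$

The pair in Proposition 3.3 does not depend on $V$. Therefore (3.2) with $q=Q$, together with (3.7), gives $\Gamma^{\rm opt}(r)\gtrsim\sqrt{\tau_r}$. The same two cases as in part 1 then give

$$\Gamma^{\rm opt}(r)\gtrsim\min\{a_q,b_q\}\qquad(q_0\le q\le Q).$$

It remains to treat $q<q_0$. Put $a_*=\sqrt{\tau_{\lfloor\log_2r\rfloor}}$. Lemma 3.5 gives $a_*\le\sqrt{2\kappa}\,a_{q_0}$, and $b_q\le b_{q_0}$. Thus

$$\min\{a_q,b_q,a_*\}\lesssim\min\{a_{q_0},b_{q_0}\}\lesssim\Gamma^{\rm opt}(r).$$

Combining the estimates,

$$\min\{H(r),a_*\}\le\sqrt{\tau_r}+\max_{q\le Q}\min\{a_q,b_q,a_*\}\lesssim\Gamma^{\rm opt}(r).$$

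Every support used in the lower bounds is a polytope or $\mathbb R^m$. ∎

## 4. Examples

### 4.1. Distributionally robust CVaR

The conditional value-at-risk problem of [3, section 4.1] has cost $\max\{t,\ t+(x^T\xi-t)/\epsilon\}$, where $x$ lies in the unit simplex, $t\in\mathbb R$, and $\epsilon\in(0,1)$ is the risk level. Here $K=2$ and we may take $L=1/(2\epsilon)$. Theorem 2.4 gives

$$Z^*-Z(V_r)\le\frac{\sqrt{\lambda_{r+1}}}{2\epsilon}\Big(1+\frac{2\sqrt{\lambda_1}}\rho\Big).$$

Only two eigenvalues enter, however large $m$ is. The number of components needed for a prescribed tolerance can thus be bounded before any SDP is solved.

### 4.2. Power-law spectra

The spectrum $\lambda_i=i^{-\alpha}$ satisfies Assumption 2 with $\kappa=2^\alpha$, and Theorem 3.1 becomes explicit.

**Corollary 4.1.** *Let $\lambda_i=i^{-\alpha}$ for $i\le m$, let $0<\rho<\infty$, and let $2\le r\le\min\{K/4,m/8\}$. The following hold with constants depending only on $\alpha$.*

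1. *If $0\le\alpha\le1$, then*
$$\Gamma(V_r)\asymp\Gamma^{\rm opt}(r)\asymp\min\big\{\sqrt{\tau_0},\ \sqrt{\tau_r}\,(1+\sqrt{\tau_0}/\rho)\big\}.$$
2. *If $\alpha>1$ and $\beta=(\alpha-1)/2$, then*
$$\Gamma(V_r)\asymp r^{-\beta}+\min\big\{r^{-\beta}/\rho,\ \log^{-\beta}(2+\rho r^{\alpha/2})\big\},$$
$$\Gamma^{\rm opt}(r)\asymp r^{-\beta}+\min\big\{r^{-\beta}/\rho,\ \log^{-\beta}r\big\}.$$

*Proof.* Suppose $\alpha\le1$, and let $D=\min\{K,m\}$. For $0\le a\le Q$, comparison with an integral gives $\tau_a\asymp D^{1-\alpha}$ if $\alpha<1$, and $\tau_a\asymp\log D$ if $\alpha=1$. In both cases $\tau_a\asymp\tau_0$. Part 1 follows from Theorem 3.1 and (3.7).

Suppose $\alpha>1$, and put $\eta=\rho r^{\alpha/2}$. In the notation of section 3.3,

$$\sqrt{\tau_r}\asymp r^{-\beta},\qquad a_q\asymp q^{-\beta},\qquad b_q\asymp\sqrt{\min\{2^q,r\}}/\eta.$$

We claim that $h\asymp\min\{\sqrt r/\eta,\ \log^{-\beta}(2+\eta)\}$. For the upper bound, note first that $b_q\lesssim\sqrt r/\eta$. If $2^q\ge\sqrt{2+\eta}$, then $a_q\lesssim\log^{-\beta}(2+\eta)$. Otherwise $\eta>2$, and $b_q\lesssim\eta^{-3/4}\lesssim\log^{-\beta}(2+\eta)$. For the lower bound, take

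$$q=\min\{\lceil2\log_2(2+\eta)\rceil,\ \lceil\log_2r\rceil\}.$$

Since $\sqrt r/\eta=r^{-\beta}/\rho$, this proves the formula for $\Gamma(V_r)$.

For $\Gamma^{\rm opt}(r)$, part 2 of Theorem 3.1 adds $\log^{-\beta}r$ to the minimum. The term $\log^{-\beta}(2+\eta)$ is then redundant. Up to a constant, it is at least $\log^{-\beta}r$ when $\eta\le r$, and at least $\sqrt r/\eta$ when $\eta>r$. ∎

In this range of $r$, optimizing the subspace improves the worst-case gap by at most a constant factor when $\alpha\le1$, and by at most a factor of order $\log^\beta r$ when $\alpha>1$. In the latter case, as $\rho\to0$, the rate $r^{-\beta}$ deteriorates to a constant for PCA and to $\log^{-\beta}r$ for the optimized subspace.

## 5. Conclusions and future work

We have bounded the gap of the PCA approximation by input data alone, and the bound is the exact worst case for unrestricted support. For doubling spectra, within the ranges of $r$ in Theorem 3.1, we have determined the order of the worst-case gap under convex support constraints, both for PCA and for the optimized subspace. These are worst-case statements about relaxations obtained by restricting to a subspace. They do not conflict with the gains reported in [7] on particular instances, and they do not cover the inner approximations of [4, 7].

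Several questions remain. For finite $\rho$ and spectra without the doubling property, Theorem 2.4 and Corollary 3.4 need not match. For the optimized subspace, we have not determined the order of the gap when $K/4<r<K-1$. Finally, the hard polytopes may have many facets, so supports with more structure, such as boxes, may admit smaller gaps.
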